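# On Global Convergence of Limited Memory Trust-Region Methods with Occasionally Bounded Hessian Approximations

Claude

*Autonomous unpublished manuscript*

**Abstract** Burdakov, Gong, Yuan and Zikrin proved global convergence of limited memory trust-region methods in shape-changing norms for uniformly bounded Hessian approximations. We weaken this assumption. The objective is bounded below with a Lipschitz gradient, and the acceptance threshold is positive. The matrices obey two one-sided conditions along the steps, which hold for all bounded sequences and all positive semidefinite secant updates. For exact subproblem solutions, we show that the gradients tend to zero along any subsequence with bounded gaps on which the matrices are bounded. The other matrices may grow arbitrarily fast, and they enter the iteration complexity only through a logarithm. For a shifted quasi-Newton step, the gaps may be arbitrary, and a series condition of Powell–Toint type holds without the running maximum. The gap and series conditions are both sharp for positive definite secant matrices. Finally, if the steps are subjected to a simple test with a fallback, the whole gradient sequence tends to zero for any symmetric secant update.

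**Keywords:** Unconstrained Optimization; Limited Memory Methods; Trust Region Methods; Shape-Changing Norm; Secant Equation; Global Convergence.

**Mathematics Subject Classification:** 90C06, 90C30, 90C53.

## 1 Introduction

This paper concerns the problem

$$\min_{x\in R^n} f(x), \tag{1}$$

in which $f$ is bounded below, has a Lipschitz continuous gradient and need not be convex. A trust-region method obtains its trial step from the subproblem

$$\min_{\|s\|_k\le\Delta_k}\ g_k^Ts+\tfrac12 s^TB_ks\equiv q_k(s), \tag{2}$$

where $g_k=\nabla f(x_k)$ and $B_k$ is symmetric. We reserve $\|\cdot\|$ for the Euclidean norm and the induced matrix norm.

For limited memory matrices, Burdakov, Gong, Yuan and Zikrin [5] studied two shape-changing norms $\|\cdot\|_k$ that make (2) separable. These norms were later combined with other initializations and updates [2, 4]. The convergence theorem [5, Theorem 4] assumes that $f$ has a bounded continuous Hessian and that

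$$\sup_k\|B_k\|<\infty. \tag{3}$$

Its conclusion is

$$\lim_{k\to\infty}\|g_k\|=0. \tag{4}$$

To secure (3) for the limited memory BFGS update (L-BFGS) on a nonconvex function, every stored pair has to pass an angle test.

The known relaxations of (3) mostly limit the growth of the matrices. Powell [15] allowed linear growth, and Toint [17] proved $\liminf\|g_k\|=0$ under the condition

$$\sum_{k}\frac1{1+\max_{j\le k}\|B_j\|}=\infty. \tag{5}$$

This condition is also used in the general frameworks of Grapiglia, Yuan and Yuan [11] and of Rieussec and Bastin [16]. Complexity bounds for polynomially growing matrices were obtained by Leconte and Orban [12] and by Diouane, Habiboullah and Orban [9]. They deteriorate with the rate of growth. Because of the maximum in (5), a sparse subsequence of very large matrices is enough to make these results inapplicable.

Other approaches change the method. Carter [6] corrects the matrices so that a uniform model decrease holds at every iteration, and Gertz [10] adds a Wolfe line search. Bandeira, Scheinberg and Vicente [1] admit models that are accurate only with some probability, but their first-order analysis keeps (3).

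For line-search methods, occasional steepest descent steps suffice for $\liminf\|g_k\|=0$, by Zoutendijk's theorem [14, Section 3.2]. That argument fails for trust regions. One bad model can make the radius arbitrarily small, and the next good model inherits this radius.

Our aim is to show that the secant equation overcomes this difficulty. If the model has a descent direction of moderate curvature, an accurate solution of (2) is also a good descent direction. The update then gives the new model moderate curvature along that solution. A good direction is thus handed from model to model while the radius recovers.

In Section 2, we introduce the quantity that measures this effect. The trial steps are described in Section 3, and the algorithm and assumptions in Section 4. Section 5 contains the main result, Theorem 5, which needs (3) only on a subsequence with bounded gaps and gives (4) along that subsequence. With a positive acceptance threshold, Theorem 4 of [5] is its special case. The same section treats shifted steps and complexity. In Section 6, we apply the results to L-BFGS. In Section 7, we recover (4) for unbounded secant matrices by modifying the choice of the step. Section 8 shows that the main restrictions are necessary, and Section 9 concludes the paper.

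## 2 Curvature of limited-memory Hessian approximation

As in [5], the matrices have the compact form

$$B=\delta I+VWV^T,\qquad \delta>0,\quad V\in R^{n\times\bar m},\quad W=W^T. \tag{6}$$

Let the columns of $P_\parallel\in R^{n\times r}$, $r\le\bar m$, be orthonormal eigenvectors of $B$ that span the range of $V$. Denote their eigenvalues by $\lambda_1,\dots,\lambda_r$. Let $P_\perp$ complete $P_\parallel$ to an orthogonal matrix, so that $BP_\perp=\delta P_\perp$.

For $M>0$, we define

$$\sigma_k(M)=\max\{-g_k^Te:\ \|e\|\le1,\ e^TB_ke\le M\|e\|^2\}. \tag{7}$$

This is the steepest slope of $f$ among the directions of model curvature at most $M$. We write $\sigma_k$ when $M$ is fixed.

The value $\sigma_k(M)$ is nondecreasing in $M$ and lies in $[0,\|g_k\|]$. If it is positive, it is attained at a unit vector. It equals $\|g_k\|$ on the set

$$K=\{k:\ g_k^TB_kg_k\le M\|g_k\|^2\},$$

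which contains every $k$ with $\|B_k\|\le M$.

## 3 Trust-region subproblem and trial steps

### 3.1 Norms

The norm in (2) is either the Euclidean norm or one of the shape-changing norms

$$\|s\|_{P,\infty}=\max(\|P_\parallel^Ts\|_\infty,\|P_\perp^Ts\|),\qquad \|s\|_{P,2}=\max(\|P_\parallel^Ts\|,\|P_\perp^Ts\|). \tag{8}$$

By [5, Lemma 1],

$$\|s\|_k\le\|s\|\le\kappa\|s\|_k, \tag{9}$$

where $\kappa=1$, $\sqrt{\bar m+1}$ and $\sqrt2$, respectively. Our convergence proofs use no other property of the norms.

### 3.2 Exact and shifted steps

A global solution of (2) is called an *exact step*. We call $s_k$ a *shifted step* if $\|s_k\|_k\le\Delta_k$ and, for some $\mu\ge0$,

$$(B_k+\mu I)s_k=-g_k,\qquad B_k+\mu I\succeq0,\qquad \mu(\Delta_k-\|s_k\|_k)=0. \tag{10}$$

In the Euclidean norm, these are the Moré–Sorensen conditions [13], and the two kinds of steps coincide.

In the $(P,\infty)$ norm, a shifted step has a closed form. Drop the index $k$, and put $\lambda_0=\delta$, $\nu_0=\|P_\perp^Tg\|$ and $\nu_i=|(P_\parallel^Tg)_i|$. Set

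$$\mu=\max\Big(0,\ \max_{0\le i\le r}\big(\nu_i/\Delta-\lambda_i\big)\Big),\qquad s=P_\parallel v-\frac{g-P_\parallel P_\parallel^Tg}{\delta+\mu}. \tag{11}$$

Here $v_i=-(P_\parallel^Tg)_i/(\lambda_i+\mu)$ if $\lambda_i+\mu>0$. Otherwise $\nu_i=0$, and we take $v_i=\Delta$. Conditions (10) hold because $\lambda_i+\mu\ge\nu_i/\Delta$ for all $i$, with equality for some $i$ when $\mu>0$. Brust, Erway and Marcia [3] use this shift to start Newton's method for the Euclidean subproblem. Here it defines the step itself.

In the $(P,2)$ norm, let $\mu_\parallel$ be the multiplier of the $r$-dimensional Euclidean subproblem in the range of $P_\parallel$. Take $\mu=\max(\mu_\parallel,\nu_0/\Delta-\delta)$. The vector $v$ is the solution of that subproblem if $\mu=\mu_\parallel$, and is defined as above otherwise.

The next lemma relates both kinds of steps to (7). We denote the predicted decrease by $p_k=-q_k(s_k)$.

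**Lemma 1** *For every $M>0$, exact and shifted steps satisfy*

$$p_k\ge\theta\sigma_k\min(\sigma_k/M,\Delta_k) \tag{12}$$

*with $\theta=1/2$. If $\|s_k\|_k<\Delta_k$, then $p_k\ge\sigma_k^2/(2M)$. Shifted steps also satisfy*

$$p_k\ge\sigma_k\|s_k\|-\tfrac12M\|s_k\|^2. \tag{13}$$

*Proof.* A shifted step minimizes $q_k(s)+\frac\mu2\|s\|^2$ over $R^n$. Hence it minimizes $q_k$ over the ball $\|s\|\le\|s_k\|$. A step of either kind with $\|s_k\|_k<\Delta_k$ minimizes $q_k$ over $R^n$. By (9), it follows in all cases that $q_k(s_k)\le q_k(s)$ whenever $\|s\|\le\Delta_k$.

We may assume that $\sigma_k>0$. A unit maximizer $e$ in (7) gives $-q_k(te)\ge t\sigma_k-Mt^2/2$ for $t\ge0$. The three claims follow by taking $t=\min(\sigma_k/M,\Delta_k)$, $t=\sigma_k/M$ and $t=\|s_k\|$. □

## 4 Algorithm

We study the trust-region framework of [5]. Every trial step is required to satisfy, for a fixed $\theta\in(0,1]$, the Cauchy decrease condition

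$$p_k\ge\theta\|g_k\|\min(\|g_k\|/\|B_k\|,\Delta_k). \tag{14}$$

A positive number divided by zero is read as $+\infty$. Condition (14) holds for exact steps, for shifted steps, and for the sufficiently accurate steps of [5].

---

**Algorithm 1** Trust-Region Method

**Require:** $x_0$, $B_0$, $\Delta_0>0$, $\ 0<\tau_1<\tau_2<0.5<\tau_3<1$, $\ 0<c_1<c_2\le0.5<c_3<1<c_4$.

For $k=0,1,2,\dots$

1. Find $s_k$ with $\|s_k\|_k\le\Delta_k$ that satisfies (14).
2. Compute $\rho_k=(f(x_k)-f(x_k+s_k))/p_k$.
3. If $\rho_k\ge\tau_1$, accept the step: set $x_{k+1}=x_k+s_k$ and choose $B_{k+1}$. Otherwise, set $x_{k+1}=x_k$ and $B_{k+1}=B_k$.
4. Set
$$\Delta_{k+1}=\begin{cases}\min(c_1\Delta_k,c_2\|s_k\|_k),&\text{if }\rho_k<\tau_2,\\ c_4\Delta_k,&\text{if }\rho_k\ge\tau_3\text{ and }\|s_k\|_k\ge c_3\Delta_k,\\ \Delta_k,&\text{otherwise.}\end{cases}$$

---

The statement in [5] also admits $\tau_1=0$. However, its proof relies on [7, Theorem 6.4.6], which needs a positive threshold. Section 8.3 shows that (4) can fail for $\tau_1=0$, even under (3).

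Throughout, $f$ is bounded below and $L>0$ is a Lipschitz constant of $\nabla f$. We assume that $g_k\ne0$ for all $k$, since otherwise a stationary point has been found. We write

$$y_k=g_{k+1}-g_k,\qquad f_\infty=\lim_{k\to\infty}f(x_k),\qquad \ell_{kj}=\sum_{i=k}^{j-1}\|x_{i+1}-x_i\|.$$

In place of (3), we use two conditions. The first is

$$s_k^TB_ks_k\ge-L\|s_k\|^2\quad\text{for all }k. \tag{15}$$

The second is that there is a set $U$ of accepted iterations, called *updates*, such that

$$s_k^TB_{k+1}s_k\le L\|s_k\|^2\ \text{ for }k\in U,\qquad B_{k+1}=B_k\ \text{ for }k\notin U. \tag{16}$$

Since $L$ may be enlarged, (3) implies both conditions. They also hold if the matrices are positive semidefinite and every change of the matrix satisfies the secant equation $B_{k+1}s_k=y_k$. Updates may be skipped by any rule.

## 5 Convergence Analysis

In this section, (15) and (16) are assumed, and $M\ge L$.

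### 5.1 Auxiliary results

We first estimate how much of the slope (7) survives an iteration. The estimate does not involve the size of the matrices.

**Lemma 2** *If $k\notin U$, then $\sigma_{k+1}\ge\sigma_k-L\|x_{k+1}-x_k\|$. If $k\in U$ and (12) holds, then*

$$\sigma_{k+1}(M)\ge\sigma_{k+1}(L)\ge a\,\sigma_k(M)-2M\|s_k\| \tag{17}$$

*with $a=\theta/\kappa$. For a shifted step, (17) holds with $a=1$.*

*Proof.* For $k\notin U$, the feasible set in (7) does not change, and the gradient changes by at most $L\|x_{k+1}-x_k\|$.

Let $k\in U$. By (16), the vector $s_k/\|s_k\|$ is feasible in the definition of $\sigma_{k+1}(L)$. By (15),

$$-g_{k+1}^Ts_k\ge-g_k^Ts_k-L\|s_k\|^2=p_k+\tfrac12s_k^TB_ks_k-L\|s_k\|^2\ge p_k-\tfrac32L\|s_k\|^2.$$

Therefore,

$$\sigma_{k+1}(L)\ge p_k/\|s_k\|-\tfrac32L\|s_k\|.$$

For a shifted step, (13) now gives (17) with $a=1$. In the general case, if $\|s_k\|\le\sigma_k/M$, then (12) and (9) give $p_k\ge\theta\sigma_k\|s_k\|/\kappa$, and (17) follows. If $\|s_k\|>\sigma_k/M$, the right-hand side of (17) is negative. □

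The next lemma is a one-sided form of the usual lower bound on the radius [7].

**Lemma 3** *Let $w,d>0$ satisfy $L\kappa^2d\le(1-\tau_3)w$, and suppose that $p_j\ge w\min(d,\Delta_j)$. Then $\|s_j\|_j\le d$ implies $\rho_j\ge\tau_3$. Moreover, $\Delta_{j+1}\ge\min(\Delta_j,c_1d)$.*

*Proof.* By (15),

$$f(x_j)-f(x_j+s_j)\ge-g_j^Ts_j-\tfrac12L\|s_j\|^2\ge p_j-L\|s_j\|^2.$$

If $\|s_j\|_j\le d$, then $L\|s_j\|^2\le L\kappa^2d\min(d,\Delta_j)\le(1-\tau_3)p_j$. This proves the first claim. The radius can thus decrease only when $\Delta_j\ge\|s_j\|_j>d$, and then $\Delta_{j+1}\ge c_1d$. □

We now show that a persistent slope produces a decrease of $f$ that does not depend on the current radius. Let

$$C=\frac{4\kappa^3}{\tau_1(1-\tau_3)\theta^2}.$$

**Lemma 4** *Let (12) hold at all iterations. Suppose that, for some $k$ and $b>0$,*

$$\sigma_j\ge b-2M\ell_{kj}\quad\text{for all }j\ge k.$$

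*Put*

$$w=\frac{\theta b}2,\qquad d=\frac{(1-\tau_3)\theta b}{2\kappa^2M}. \tag{18}$$

*Then every $j\ge k$ with $\ell_{kj}\le d$ satisfies $\sigma_j\ge b/2$ and the assumptions of Lemma 3. There is a first $j$ with $\ell_{kj}>d$, and for this index*

$$f(x_k)-f(x_j)\ge b^2/(CM).$$

*Proof.* Since $\tau_3>1/2$, we have $d\le b/(4M)$. Hence $\ell_{kj}\le d$ gives $\sigma_j\ge b/2$, and (12) gives $p_j\ge w\min(d,\Delta_j)$. The inequality $L\kappa^2d\le(1-\tau_3)w$ follows from $L\le M$.

Suppose that $\ell_{kj}\le d$ for all $j\ge k$. By Lemma 3, $\Delta_j\ge\min(\Delta_k,c_1d)$ for all these $j$. Each rejection multiplies the radius by at most $c_1$, so infinitely many steps are accepted. Each of them reduces $f$ by at least $\tau_1w\min(\Delta_k,c_1d)$. This is impossible, because $f$ is bounded below.

Let $j$ be the first index with $\ell_{kj}>d$. Summing over the accepted iterations $i\in[k,j)$, we obtain

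$$f(x_k)-f(x_j)\ge\tau_1w\sum_i\min(d,\Delta_i)\ge\frac{\tau_1w}\kappa\sum_i\min(d,\|s_i\|)\ge\frac{\tau_1wd}\kappa=\frac{b^2}{CM}.\qquad\square$$

### 5.2 Main result

We say that $K$ has *gaps of at most $N$ updates* if, for all $k<j$,

$$K\cap(k,j]=\emptyset\quad\Longrightarrow\quad |U\cap[k,j)|\le N. \tag{19}$$

This is true, for example, if $\|B_k\|\le M$ at least once in every $N+1$ consecutive iterations.

**Theorem 5** *Let $f$ be bounded below with an $L$-Lipschitz gradient. Consider a run of Algorithm 1 that satisfies (15) and (16). Suppose that, for some $M\ge L$ and $N\ge0$, condition (19) holds and all steps satisfy (12). Then*

$$\sigma_k^2\le CM(\kappa/\theta)^{2N}\,(f(x_k)-f_\infty)\quad\text{for all }k. \tag{20}$$

*If $K$ is infinite, then $\|g_k\|\to0$ as $k\to\infty$ in $K$. If $K$ is finite, then (4) holds.*

*Proof.* Let $a=\theta/\kappa\le1$, and fix $k\le j$. Let $i$ be the largest element of $K\cap(k,j]$, or $i=k$ if there is none. In the former case, $\sigma_i=\|g_i\|\ge\|g_k\|-L\ell_{ki}$. So in both cases $\sigma_i\ge\sigma_k-L\ell_{ki}$.

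By (19), there are at most $N$ updates in $[i,j)$. Repeated use of Lemma 2 gives

$$\sigma_j\ge a^N\sigma_i-2M\ell_{ij}\ge a^N\sigma_k-2M\ell_{kj}. \tag{21}$$

If $\sigma_k>0$, Lemma 4 with $b=a^N\sigma_k$ proves (20). If $\sigma_k=0$, there is nothing to prove. The right-hand side of (20) tends to zero, and $\sigma_k=\|g_k\|$ on $K$. This settles the case of infinite $K$.

If $K$ is finite, then $U$ is finite by (19), so the matrices are bounded. Replace $M$ by a number that also bounds all $\|B_k\|$. Then (14) implies (12), and every index belongs to the new set $K$. The case already proved gives (4). □

Condition (12) holds for all exact steps, including the closed-form $(P,\infty)$ steps of [5]. At an iteration with $\|B_k\|\le M$, it already follows from (14).

In particular, under the assumptions of [5, Theorem 4] with $\tau_1>0$, we may take $L=M$ large and $N=0$. Theorem 5 then gives (4), together with the estimate $\|g_k\|^2\le CM(f(x_k)-f_\infty)$. For $N\ge1$, the matrices outside $K$ may grow at any rate, so (5) need not hold; see Section 8.3.

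### 5.3 Shifted steps

For shifted steps, Lemma 2 loses no constant factor, and condition (19) is unnecessary. This includes exact steps in the Euclidean norm. Denote

$$\beta_k=\max\big(L,\ g_k^TB_kg_k/\|g_k\|^2\big)\le\max(L,\|B_k\|).$$

**Theorem 6** *Let $f$ be bounded below with an $L$-Lipschitz gradient. Consider a run of Algorithm 1 with shifted steps that satisfies (15) and (16), and take $\theta=1/2$. Then, for all $k$ and all $M\ge L$,*

$$\sigma_k(M)^2\le CM(f(x_k)-f_\infty),\qquad \|g_k\|^2\le C\beta_k(f(x_k)-f_\infty). \tag{22}$$

*Hence the gradients tend to zero along every subsequence on which $\beta_k$ is bounded. Furthermore,*

$$\sum_{k\in U}1/\beta_k=\infty\quad\Longrightarrow\quad\liminf_{k\to\infty}\|g_k\|=0. \tag{23}$$

*Proof.* Lemma 2 gives $\sigma_j\ge\sigma_k-2M\ell_{kj}$ for all $j\ge k$. The first inequality in (22) follows from Lemma 4. The second is its special case $M=\beta_k$, because $\sigma_k(\beta_k)=\|g_k\|$.

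Suppose that $\|g_k\|\ge\epsilon>0$ for all large $k$. For large $k\in U$, inequality (17) with $M=\beta_k$ gives

$$\sigma_{k+1}(L)\ge\epsilon-2\beta_k\|s_k\|.$$

By (22), the left-hand side is eventually at most $\epsilon/2$. Then $\Delta_k\ge\|s_k\|/\kappa\ge\epsilon/(4\kappa\beta_k)$, and Lemma 1 gives $p_k\ge\epsilon^2/(8\kappa\beta_k)$. The predicted decreases of accepted steps are summable, so the series in (23) converges. □

Unlike (5), the series in (23) has no running maximum. A large matrix affects only its own term.

### 5.4 Iteration complexity

If $\|B_k\|\le\bar M$ for all $k$, the standard analysis gives an iteration bound proportional to $\bar M\epsilon^{-2}$. When the smaller bound $M$ holds at regular intervals, the dependence on $\bar M$ becomes logarithmic.

**Theorem 7** *Let the assumptions of Theorem 5 hold, and let (19) remain true when $U$ is replaced by the set of all accepted iterations. Suppose that the steps are all exact or all shifted, and put $a=1/(2\kappa)$ or $a=1$, respectively. Let $\bar M\ge M$ and $0<\epsilon\le M\Delta_0$. If $\|g_k\|\ge\epsilon$ and $\|B_k\|\le\bar M$ for all $k<T$, then the number $S$ of accepted iterations before $T$ satisfies*

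$$S\le C'\left(1+\frac{M(f(x_0)-\inf f)}{a^{2N}\epsilon^2}\right)\left(1+N+\log\frac{\bar M}M\right),$$

*where $C'$ depends only on $\kappa$ and the parameters $\tau_i$, $c_i$.*

*Proof.* Only iterations before $T$ are considered. Lemma 1 gives $p_k\ge\frac\epsilon2\min(\epsilon/\bar M,\Delta_k)$. Apply Lemma 3 with $w=\epsilon/2$ and with

$$d_0=(1-\tau_3)\epsilon/(2\kappa^2\bar M)\le\Delta_0$$

in place of $d$. It shows that $\Delta_k\ge c_1d_0$ for $k\le T$.

Now define $w$ and $d$ by (18) with $b=a^N\epsilon$ and $\theta=1/2$. Then $d/d_0\le\bar M/M$. A *stage* starts at an index $k\in K$ and consists of all $j\ge k$ with $\ell_{kj}\le d$. The first stage starts at the first element of $K$. Each later stage starts at the first element of $K$ after the preceding stage.

Inequality (21) holds with the present $a$, so Lemma 4 applies to every stage. Hence there are at most $1+CM(f(x_0)-\inf f)/b^2$ stages. A run of iterations outside the stages contains no element of $K$, so it contains at most $N+1$ accepted steps.

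Consider an accepted iteration $j$ within a stage. If $\|s_j\|_j<\Delta_j$ or $\Delta_j\ge c_1d$, Lemmas 1 and 4 give

$$p_j\ge\min\big(b^2/(8M),\ c_1wd\big).$$

This is a fixed multiple of $b^2/M$. The total number of such iterations is therefore $O(M(f(x_0)-\inf f)/b^2)$.

Otherwise, $\|s_j\|_j=\Delta_j<c_1d$, and by Lemma 3 the radius is multiplied by $c_4$. The same lemma shows that $\min(\Delta_j,c_1d)$ does not decrease within a stage. Since $\Delta_j\ge c_1d_0$, this case occurs at most $1+\log_{c_4}(\bar M/M)$ times per stage. Adding the three counts proves the bound. □

The rejected steps are then counted by the inequality $c_1d_0\le\Delta_T\le\Delta_0c_4^{S}c_1^{T-S}$.

## 6 Application to L-BFGS

By *unscreened L-BFGS* we mean the following scheme. After an accepted step with $s_k^Ty_k>0$, the new pair is stored. The matrix $B_{k+1}$ is then built from a positive multiple $\delta I$ of the identity by BFGS updates with at most $m$ latest stored pairs, the newest one last. If $s_k^Ty_k\le0$, the matrix is kept. The matrices are positive definite, and each update satisfies the secant equation. Thus (15) and (16) hold.

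In [5], every stored pair must satisfy

$$s_i^Ty_i>c\|s_i\|\|y_i\| \tag{24}$$

for a fixed $c\in(0,1)$. It is enough to enforce this occasionally.

**Corollary 8** *Modify unscreened L-BFGS only at every $(N+1)$-st update, by deleting at least the pairs that violate (24) and choosing $\delta\le\bar\delta$ for a fixed $\bar\delta$. Then Algorithm 1 with exact steps gives $\liminf\|g_k\|=0$. If there are infinitely many updates, the gradients tend to zero along the iterations that use the screened matrices.*

*Proof.* As in [5, Lemma 5], a BFGS update increases the matrix norm by at most $\|y_i\|^2/s_i^Ty_i$. Under (24), this is at most $L/c$. The screened matrices are thus bounded by $M=\bar\delta+mL/c$. Conditions (15) and (16) hold with $M$ in place of $L$, and (19) holds by construction. Theorem 5 applies. □

Periodic restarts are a special case, and the radius need not be reset. For one class of nonconvex functions, no screening is needed. It includes $f(x)=\log(1+x^TAx)$ with $A\succ0$.

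**Corollary 9** *Suppose in addition that $f$ is twice continuously differentiable and that $X=\{x:f(x)\le f(x_0)\}$ is bounded. Suppose that, for every $x\in X$,*

*(i) $\nabla f(x)^T(z-x)<0$ whenever $z\ne x$ and $f(z)\le f(x)$;*

*(ii) $e^T\nabla^2f(x)e>0$ whenever $\nabla f(x)\ne0$, $e\ne0$ and $\nabla f(x)^Te=0$.*

*Let Algorithm 1 use shifted steps and unscreened L-BFGS, with $\delta=y^Ty/s^Ty$ computed from the newest stored pair. Then $x_k$ converges to the minimizer of $f$.*

*Proof.* Suppose that $\inf\|g_k\|>0$. For $k\in U$, put $e_k=s_k/\|s_k\|$. By (16) and (22), $|g_{k+1}^Te_k|\le\sigma_{k+1}(L)\to0$.

We claim that the positive numbers $s_k^Ty_k/\|s_k\|^2$, $k\in U$, are bounded away from zero. If not, take a subsequence on which they tend to zero and $x_k\to z$, $x_{k+1}\to x$, $e_k\to e$. Then $f(z)=f(x)$, $\nabla f(x)^Te=0$, and $z-x$ is a multiple of $e$. By (i), $z=x$. The numbers therefore tend to $e^T\nabla^2f(x)e$, which is positive by (ii). This proves the claim.

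It follows that the quotients $\|y_k\|^2/s_k^Ty_k$, $k\in U$, are bounded, and so are the matrices. Theorem 6 gives $g_k\to0$, a contradiction.

Hence some accumulation point $x^*$ is stationary. By (i), it is the unique minimizer. Since $f(x_k)\to f(x^*)$ and $X$ is compact, $x_k\to x^*$. □

## 7 Alternative choice of the trial step

The previous results need some information on the size of the matrices or on the shape of $f$. Here we remove both requirements by changing the step.

Fix $\gamma\in(0,1/2]$, and put $\bar\tau=(1+\tau_3)/2>3/4$. Consider the test

$$-q_k(s)\ge\gamma\|g_k\|\|s\|,\qquad -g_k^Ts\ge-\bar\tau q_k(s). \tag{25}$$

Its first part is analogous to the angle condition of line-search methods. Its second part is automatic if $B_k\succeq0$.

For a unit vector $e$ with $g_k^Te<0$, define

$$s(e)=te,\qquad t=\min\big(\Delta_k,\ (1-\tau_3)|g_k^Te|/|e^TB_ke|\big).$$

The quadratic term of $q_k(s(e))$ is at most $(1-\bar\tau)t|g_k^Te|$ in absolute value. Since $2-\bar\tau\le1/\bar\tau$,

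$$\bar\tau t|g_k^Te|\le-q_k(s(e))\le t|g_k^Te|/\bar\tau. \tag{26}$$

In particular, the gradient step $s(-g_k/\|g_k\|)$ satisfies (25), and it satisfies (14) with $\theta=\bar\tau(1-\tau_3)$.

Let $e_k=s_i/\|s_i\|$, where $i$ is the last update before $k$. Call iteration $k$ *guided* if such an update exists and $-g_k^Te_k\ge\frac\gamma2\|g_k\|$.

**Step rule.** Use an exact step if it satisfies (25). Otherwise use the gradient step, replacing it by $s(e_k)$ if $k$ is guided and $s(e_k)$ has a lower model value.

**Theorem 10** *Let $f$ be bounded below with an $L$-Lipschitz gradient, and let Algorithm 1 use this step rule. In place of (15) and (16), assume that $|s_k^TB_{k+1}s_k|\le L\|s_k\|^2$ for $k\in U$ and that $B_{k+1}=B_k$ for $k\notin U$. Then*

$$\|g_k\|^2\le\frac{16L}{\tau_1\gamma}(f(x_k)-f_\infty)\quad\text{for all }k,$$

*and therefore (4) holds.*

The assumption on the matrices holds for every symmetric secant update, definite or not.

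*Proof.* By (25) and (26), every step satisfies $-g_j^Ts_j\ge\bar\tau p_j$ and

$$p_j\ge\tfrac\gamma4\|g_j\|\|s_j\|. \tag{27}$$

Hence $\rho_j\ge\bar\tau-2L\|s_j\|/(\gamma\|g_j\|)$. The radius can thus decrease only if $\|s_j\|>(1-\tau_3)\gamma\|g_j\|/(4L)$. With $\eta=c_1(1-\tau_3)\gamma/(4\kappa)$, this gives

$$\Delta_{j+1}\ge\min(\Delta_j,\eta\|g_j\|/L).$$

Fix $k$, put $\epsilon=\|g_k\|/2$, and suppose that $\|g_j\|\ge\epsilon$ for all $j\ge k$. Then $\Delta_j\ge D\equiv\min(\Delta_k,\eta\epsilon/L)$ for these $j$, and infinitely many steps are accepted. At a guided iteration, $p_j\ge-q_j(s(e_j))$ and $|e_j^TB_je_j|\le L$. So (26) gives

$$p_j\ge\gamma\epsilon D/4. \tag{28}$$

Let $j\ge k$ be an update that is not guided. Its step satisfies (25). If $\|s_j\|>\gamma\|g_j\|/(5L)$, then (27) again gives (28). Otherwise,

$$-g_{j+1}^Te_{j+1}\ge\tfrac34\gamma\|g_j\|-L\|s_j\|\ge\tfrac\gamma2(\|g_j\|+L\|s_j\|)\ge\tfrac\gamma2\|g_{j+1}\|.$$

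Rejections do not affect this property, so the next accepted iteration is guided.

Thus (28) holds at each update $j\ge k$ or at the next accepted iteration. Since $f$ is bounded below, $U$ is finite. The matrices are then bounded, and (14) bounds $p_j$ away from zero. This is a contradiction.

Consequently, there is a first $T>k$ with $\|g_T\|<\epsilon$, and $\ell_{kT}\ge\epsilon/L$. By (27), $f(x_k)-f(x_T)\ge\tau_1\gamma\epsilon^2/(4L)$, which proves the estimate. □

## 8 Counterexamples

### 8.1 Unbounded gaps

For exact steps in the norms (8), the restriction on the gaps cannot be dropped. The set $J$ below may even have density one.

**Theorem 11** *Let $J$ be a set of indices whose complement contains arbitrarily long intervals, and let $f(x)=\frac12\|x\|^2$ on $R^3$. For either norm in (8) and any admissible parameters $\tau_i$, $c_i$, there is a run of Algorithm 1 with exact steps, all accepted, such that*

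$$B_k\succ0,\qquad B_{k+1}s_k=y_k,\qquad \|g_k\|\ge3/4\quad\text{for all }k.$$

*The matrices have the form (6) with $\bar m=2$, and $B_k=I$ for all $k\in J$.*

*Proof.* We first prescribe the radii. Let $R_i=Rc_1^i$ for $i\ge1$, where $R$ is such that $\frac{c_4}{c_4-1}\sum_iR_i=\frac18$. Choose intervals $[h_i,k_i]$ outside $J$ with $h_i<k_i<h_{i+1}$ and

$$2^{-(k_i-1-h_i)/2}\le R_i/(4c_4).$$

With $k_0=-1$, the radii will be

$$\Delta_k=R_ic_4^{\,k-k_i},\qquad k_{i-1}<k\le k_i. \tag{29}$$

Their sum is at most $1/8$. Take $\|x_0\|=1$. Since $\|s_k\|\le\sqrt3\Delta_k$, we have $3/4\le\|x_k\|\le5/4$ as long as (29) holds.

Put $t_i=\Delta_{k_i+1}/c_2$, so that $c_2t_i\le c_1R_i$ and $t_i<R_i$. Put $\lambda=2/(4-\tau_1-\tau_2)\in(\frac12,1)$. Choose $0<\varepsilon_i<\min(t_i,R_i/(8c_4))$ so small that

$$\tau_1<\frac{\alpha^2+(2\lambda-1)t_i^2}{\alpha^2+\lambda t_i^2}<\tau_2\quad\text{for }0\le\alpha\le\varepsilon_i. \tag{30}$$

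This is possible because the quotient equals $(\tau_1+\tau_2)/2$ at $\alpha=0$.

Let $e_0$ be a unit vector orthogonal to $x_0$, and let $e_k=s_{k-1}/\|s_{k-1}\|$ for $k\ge1$. Denote $\alpha_k=|x_k^Te_k|$. We maintain by induction both (29) and

$$\alpha_k^2\le\tfrac23\|x_k\|^2. \tag{31}$$

At iteration $k$, put $(\delta,t)=(\lambda,t_i)$ if $k=k_i$, and $(\delta,t)=(1,\Delta_k)$ otherwise. By (31), the component of $x_k$ orthogonal to $e_k$ has length at least $\sqrt3/4>\delta t$. So there is an orthonormal basis $e_k,u,z$ with $x_k^Tz=-\delta t$. Define

$$B_k=e_ke_k^T+\omega uu^T+\delta zz^T,\qquad V=P_\parallel=[e_k\ u],\qquad P_\perp=z.$$

We take $\omega=1$ outside the intervals $[h_i,k_i]$, so that $B_k=I$ there. Inside them, $\omega\ge1$ is chosen below. The secant equation holds because $B_ke_k=e_k$ and $y_{k-1}=s_{k-1}$. The subproblem separates, and $z^Ts_k=t$.

We need the limit of the step as $\omega\to\infty$. Let $\xi$ be the point of $[-\Delta_k,\Delta_k]$ nearest to $-x_k^Te_k$. It minimizes the $e_k$-term of the model on this interval, and $\xi e_k+tz$ is feasible. Hence the $u$-term of $q_k(s_k)$ is nonpositive. It is also at least $-\|x_k\|^2/(2\omega)$. It follows that the $u$-term and $u^Ts_k$ tend to zero, and that the $e_k$-term tends to its minimum. Therefore,

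$$s_k\to\xi e_k+tz. \tag{32}$$

Suppose that $k$ is none of the $k_i$. Then $B_k\succeq I$, so $\rho_k\ge1$, and $\|s_k\|_k=\Delta_k$. The step is accepted and the radius is multiplied by $c_4$, as (29) requires. Moreover, $z^Tx_{k+1}=0$ and $z^Te_{k+1}\ge1/\sqrt3$. This gives (31) for $k+1$.

For $h_i\le k<k_i$, formula (32) shows that $\alpha_{k+1}\to\max(\alpha_k-\Delta_k,0)/\sqrt2$. Choose $\omega$ so that

$$\alpha_{k+1}\le\max(\alpha_k-\Delta_k,0)/\sqrt2+\varepsilon_i.$$

Then

$$\alpha_{k_i-1}\le\tfrac54\,2^{-(k_i-1-h_i)/2}+4\varepsilon_i<R_i/c_4=\Delta_{k_i-1},$$

and hence $\alpha_{k_i}\le\varepsilon_i$.

Finally, let $k=k_i$. Now $\xi=-x_k^Te_k$ and $|\xi|<t_i$. As $\omega\to\infty$, the ratio $\rho_k$ tends to the quotient in (30) with $\alpha=\alpha_k$. Also,

$$\alpha_{k+1}\to(1-\lambda)t_i^2\big/\sqrt{\alpha_k^2+t_i^2}<1/8.$$

For large $\omega$, we thus have $\tau_1<\rho_k<\tau_2$ and $\|s_k\|_k=t_i$, and (31) holds for $k+1$. The step is accepted, and the new radius is $\min(c_1R_i,c_2t_i)=c_2t_i$, in agreement with (29). This completes the induction. Since $g_k=x_k$, the theorem follows. □

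### 8.2 Convergent series

The series condition in Theorem 6 is also sharp.

**Theorem 12** *Let $M_k\ge2$ and $\sum_k1/M_k<\infty$. For $f(x)=\frac12\|x\|^2$ on $R^3$, there is a run of Algorithm 1 with $I\preceq B_k\preceq M_kI$, $B_{k+1}s_k=y_k$ and $\inf\|g_k\|>0$. All its steps are accepted, and they are both exact and shifted.*

*Proof.* Put $M_{-1}=M_0$, and define $\phi_k\in(0,\pi/2)$ by $\tan^2\phi_k=1/M_{k-1}+1/M_k$. Take $\Delta_0=\|x_0\|=1$ and

$$B_k=I+(M_k-1)u_ku_k^T,$$

where $u_k$ is a unit vector at angle $\phi_k$ to $x_k$. The full step $s_k=-B_k^{-1}x_k$ gives

$$x_{k+1}=(1-1/M_k)\|x_k\|\cos\phi_k\ u_k.$$

We have $\|s_k\|\le\|x_k\|\le1$ and $\rho_k\ge1$. So the radius never decreases, and all full steps are feasible and accepted.

The secant equation holds if $u_{k+1}\perp s_k$. The angle $\psi_k$ between $x_{k+1}$ and the plane $s_k^\perp$ satisfies

$$\tan\psi_k=1/(M_k\tan\phi_k)\le\tan\phi_{k+1}.$$

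This plane therefore contains a unit vector at angle $\phi_{k+1}$ to $x_{k+1}$, which we take as $u_{k+1}$. The product $\prod_k(1-1/M_k)\cos\phi_k$ is positive, so $\inf\|x_k\|>0$. □

### 8.3 The whole gradient sequence

The last two examples prescribe a trajectory and then interpolate, as is customary for such constructions; see, e.g., [8, 12]. Suppose that the points $x_k$ are at mutual distances at least $h>0$, and that the data $f_k$ and $g_k$ are bounded. Let $\chi$ be smooth, equal to one near the origin, and zero for $\|x\|\ge h/3$. Then

$$f(x)=\sum_k\chi(x-x_k)\big(f_k+g_k^T(x-x_k)\big)$$

is smooth and bounded, has a bounded Hessian, and matches the data.

*The limits in Theorems 5 and 6 need not extend to all iterations.* Consider BFGS in $R^2$, restarted at every second step, with exact or shifted steps and $\Delta_0=1$. Prescribe $f_{k+1}=f_k-p_k/2$, so that $\rho_k=1/2$ and the radius stays equal to one. For even $k$, put

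$$\delta=2^{-k},\qquad B_k=\delta I,\qquad g_k=(-\delta,0)^T,\qquad g_{k+1}=(\eta_k-\delta,1)^T,$$

with any $\eta_k\in(0,\delta/4]$. Then $s_k=(1,0)^T$ and $p_k=\delta/2$. For $s=(\xi,\zeta)^T$, the BFGS update gives

$$q_{k+1}(s)=-\delta\xi+(\eta_k\xi+\zeta)+\frac{(\eta_k\xi+\zeta)^2}{2\eta_k}+\frac{\delta\zeta^2}2\ge-\delta\xi-\frac{\eta_k}2.$$

On the other hand, $q_{k+1}(s_{k+1})\le q_{k+1}(s_k)=-\delta+3\eta_k/2$. So the first coordinate of $s_{k+1}$ is at least $1/2$, and $p_{k+1}\le(\kappa+1)\delta$. The points are separated and the data are bounded, as required.

Theorem 5 applies with $N=1$, yet $\|g_k\|\ge1$ for all odd $k$. Moreover, $\|B_{k+1}\|\ge1/\eta_k$ for even $k$. Thus the BFGS matrices covered by Corollary 8 can violate (5) and any other prescribed growth bound.

*The threshold $\tau_1$ must be positive.* This phenomenon is due to Yuan [18], and we adapt it to Algorithm 1. Let $n=1$, $\tau_1=0$, $\Delta_0=1$ and $B_k=|g_k|/\Delta_k$. Prescribe $g_k=-1$ and $\rho_k=0$ when $\Delta_k\ge1$. Otherwise, prescribe $g_k=-2^{-k}$ and $\rho_k=1$.

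Every step equals $\Delta_k$ and is accepted, and the radii stay in $[c_1,c_4]$. The matrices and function values are bounded, but $|g_k|=1$ infinitely often.

## 9 Conclusions

Under conditions (15) and (16), the bound on the Hessian approximations in [5] is needed only occasionally, and the gradients tend to zero along the iterations where it holds. For exact steps in the shape-changing norms, bounded gaps between these iterations are sufficient and cannot be dispensed with. For shifted steps, any subsequence suffices. A test on the steps gives convergence of the whole gradient sequence for all symmetric secant updates.

Some questions remain. The constants in Theorems 5 and 7 grow exponentially with $N$ for exact steps, and we have not optimized them. The matrices in Theorems 11 and 12 satisfy the secant equation but are not generated by L-BFGS. We therefore do not settle the convergence of unscreened L-BFGS with unmodified steps on general nonconvex functions. The practical performance of the step (11) and of the rule in Section 7 has yet to be tested.
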